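\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}

\newcommand{\occ}{\mathrm{occ}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\begin{document}

\title{NU-systems Match String Attractors up to an Additive Polylogarithmic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NU-systems and String Attractors}
\institute{}
\maketitle

\begin{abstract}
A NU-system describes a string by combining iterated morphisms with copy-paste rules. The size $\nu$ of the smallest one is the lowest of the usual reachable measures of repetitiveness. Navarro and Urbina asked how it compares with the size $\gamma$ of the smallest string attractor: on strings of length $n$, is $\nu=O(\gamma)$, or at least $\nu=o(\gamma\log(n/\gamma))$?

We prove that $\nu=O(\gamma+\sqrt{\gamma}\log n)$ for every string, where the indexes of a NU-system are numbers of $O(\log n)$ bits. Hence $\nu=O(\gamma)$ whenever $\gamma=\Omega(\log^2 n)$. This is optimal, and it is false both for macro-schemes and for L-systems. We also prove that $\nu=o(\gamma\log(n/\gamma))$ whenever $\gamma=o(n)$. If $\gamma\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$, the first bound holds even with all indexes at most $n$.
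\keywords{NU-systems \and String attractors \and Repetitiveness measures}
\end{abstract}

\section{Introduction}

The repetitiveness of a string can be measured through its combinatorial properties, or through the output size of a compressor. A central measure of the first kind is the size $\gamma$ of the smallest {\em string attractor} \cite{KP18}, a set of positions that touches some occurrence of every substring. It lower-bounds the sizes of grammars, Lempel-Ziv parsings and run-length Burrows-Wheeler transforms, and also the size $b$ of the smallest {\em bidirectional macro-scheme} \cite{SS82}.

None of those compressors attains $\gamma$. It always holds that $b=O(\gamma\log(n/\gamma))$ \cite{KP18}, but Thue-Morse words have $\gamma=O(1)$ and $b=\Theta(\log n)$ \cite{BFIKMN21}. Concatenating such words over disjoint alphabets gives $b=\Theta(\gamma\log(n/\gamma))$ for larger values of $\gamma$ too.

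Thue-Morse words are generated by a tiny morphism. This led Navarro and Urbina \cite{NU21} to define {\em L-systems}, which iterate a morphism, and {\em NU-systems}, which can also copy substrings. Their smallest sizes are called $\ell$ and $\nu$. It holds that $\nu=O(\min(\ell,b))$, and on some families $\nu=o(\min(\ell,b))$ \cite{NU22,NU25}. L-systems alone do not attain $\gamma$ either. Most binary strings with $\lceil\log^2 n\rceil$ ones have $\gamma=\Theta(\log^2 n)$, while the counting argument of \cite{NU22} gives them $\ell=\Omega(\log^3 n/\log\log n)$.

This leaves NU-systems as the natural candidate. Whether $\nu=O(\gamma)$ was asked when they were introduced \cite{NU21}, and again in Navarro's survey \cite[Sec.~3.11]{Nav}. The weaker question of whether $\nu=o(\gamma\log(n/\gamma))$ was added in \cite{NU22}. As far as we know, the best bounds in this direction are the ones $\nu$ inherits from $b$. These are stated in terms of the substring complexity $\delta$ \cite{KNP23} and of the smallest suffixient set \cite{SB26}, and by the examples above they cannot answer either question. Our results are the following, for NU-systems whose indexes have $O(\log n)$ bits.
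\begin{enumerate}
\item Every string has $\nu=O(\gamma+\sqrt\gamma\log n)\subseteq O(\gamma+\log^2 n)$ (Theorem~\ref{thm:main}). So the first question has a positive answer whenever $\gamma=\Omega(\log^2 n)$.
\item Every string family with $\gamma=o(n)$ has $\nu=o(\gamma\log(n/\gamma))$ (Theorem~\ref{thm:little}). This answers the second question.
\item If $\gamma\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$, the first result also holds under the stricter convention of \cite{NU22} that no index exceeds $n$ (Theorem~\ref{thm:strict}).
\end{enumerate}
In particular, $O(\gamma)$ words suffice to store a string when $\gamma=\Omega(\log^2 n)$. Whether any encoding achieves $O(\gamma)$ words is listed as open in \cite{SB26}.

Our proof has to do more than find a short encoding, because the decoding must be carried out by morphisms and copies alone. We parse the string in $O(\log n)$ steps, with $O(\gamma)$ distinct pieces after each step. Writing down one morphism per step would take $O(\gamma\log n)$ words. Instead, we express each step through the previous one and $O(1)$ sparse matrices. The attractor forces the quadtrees of all these matrices to have $O(\gamma\log n)$ nodes in total. We turn the quadtrees into a program with that many elementary instructions, and show that a NU-system can run $\Theta(\log n)$ instructions per symbol.

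Some of the tools are adapted from earlier work. The parsing is a variant of Je\.z's recompression \cite{Jez15} in its length-restricted form \cite{KRRW24,KNP23}, with random choices fixed by a potential function as in \cite{KK23}. Sorting the edges of a graph of substrings in two ways is familiar from succinct de Bruijn graphs \cite{BOSS12}. Our use of conjugation to compute with permutations is in the spirit of Barrington \cite{Bar89}.

\section{Basic concepts}

\subsection{Strings and morphisms}

We write $w[i:j]$ for $w[i]\cdots w[j]$. The {\em colexicographic} order compares the reversals of two strings lexicographically. A {\em morphism} is a map on strings that preserves concatenation. It is {\em non-erasing} if no symbol has an empty image, and a {\em coding} if every symbol is mapped to a symbol. Logarithms are in base 2. Throughout, $w$ is the string to compress and $n=|w|$ is larger than a suitable constant.

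\subsection{Repetitiveness measures}

\subsubsection{Attractors.}
An {\em attractor} of $w$ is a set of positions such that every non-empty substring of $w$ has an occurrence containing one of them. The smallest size of an attractor is $\gamma$.

\subsubsection{NU-systems.}
A NU-system \cite{NU21,NU22} has a set of variables, a coding $\tau$ on them, and one rule with a non-empty right-hand side per variable. Level $0$ of a variable is the variable itself, and level $l+1$ is obtained by rewriting all the symbols of level $l$ in parallel. A right-hand side may contain {\em extractions} $a(l)[i:j]$. An extraction stands for the image under $\tau$ of positions $i$ to $j$ of level $l$ of $a$. The extracted symbols are rewritten at later levels like any others, as in the composition of NU-systems \cite[Thm.~9]{NU21}.

The system generates a given prefix of a given level of its axiom, coded by $\tau$. It must have no loops. As for macro-schemes, this is a condition on individual symbols: no symbol may be needed in order to determine or locate itself. Up to a constant factor, the {\em size} of the system is the total length of its axiom and rules, with each extraction counted as one symbol. The smallest size of a system generating $w$ is $\nu$.

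The numbers $l,i,j$ are the {\em indexes} of the system. They are unrestricted in \cite{NU21}, and are bounded by $n$ in \cite{NU22} so that they take $O(\log n)$ bits. We require them to be $n^{O(1)}$, and return to the bound $n$ in Section~\ref{sec:small}.

\section{NU-systems can run programs}

Fix a constant number of {\em zones} $0,1,2,\dots$ and an integer $H$. Let $A$ be the alphabet of pairs $(z,i)$, where $z$ is a zone and $0\le i<H$. The {\em instructions} $g_1,\dots,g_k$ are the following $k=O(1)$ codings on $A$, each of which fixes the symbols it does not mention:
\begin{itemize}
\item the identity;
\item the rotations $(z,i)\mapsto(z,(i\pm1)\bmod H)$ of one zone $z$;
\item the swap of $(z,i)$ with $(z',i)$ for all $i$, for two zones $z,z'$;
\item the swap of $(z,0)$ with $(z',0)$, and the map $(z,0)\mapsto(z',0)$.
\end{itemize}
We also fix a non-erasing {\em growth morphism} $G$ on $A$. Each image $G(a)$ must have length at most 2, or be a power $a^m$ with $m\le n$.

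\begin{definition}
A {\em routine} is either a {\em literal}, that is, a sequence of instructions, or a sequence of calls to previously defined routines. A {\em program} consists of routines and a {\em main list} of calls and applications of $G$. Its {\em cost} is the number of calls and applications of $G$ written in it, plus the total length of its literals divided by $\log n$.
\end{definition}

A program acts on a string over $A$ by applying its morphisms one after another.

\begin{lemma}\label{lem:run}
Suppose that a program of cost $C$ turns $u$ into $v$, that $|v|=n^{O(1)}$, and that the program executes $n^{O(1)}$ operations. Then any coding of $v$ is generated by a NU-system of size $O(H+|u|+C+\log n)$.
\end{lemma}

\begin{proof}
Let $g_0$ be the identity, $g_{k+1}$ the final coding, and $g_{k+2}=G$. For each $a\in A$ take variables $a=a_0,a_1,\dots,a_{k+1}$, with $\tau(a_i)=g_i(a)$ and the rules $a_i\to a_{i+1}$ for $i\le k$ and $a_{k+1}\to G(a)$. A power $a^m$ is written $a'(\lceil\log m\rceil)[1:m]$, using a new variable with $a'\to a'a'$ and $\tau(a')=a$. Output symbols are fixed by their rules and by $\tau$.

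Say that a variable $X$ {\em holds} $x$ if $x$ is its level 1. If $x\in A^*$, then any substring of any $g_i(x)$ is a single extraction from level $i+1$ of $X$.

Let $h=\lceil\log n\rceil$. Pad each literal with identities and replace it by calls to {\em chunks}, which are literals of length $h$. The program now contains $O(C)$ calls. For each routine $P$ that is used we create variables $\In_P$ and $\Out_P$. The first will hold the concatenated inputs of all the executions of $P$, and the second their outputs in the same order.

The rule of $\In_P$ has one extraction for each place where $P$ is called. This assigns to each such place a segment of $\In_P$ and the corresponding segment of $\Out_P$.
\begin{itemize}
\item The first call in a routine $Q$ extracts all of $\In_Q$.
\item Any other call in $Q$ extracts the output segment of the preceding call.
\item The rule of $\Out_Q$ extracts the output segment of the last call in $Q$.
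\end{itemize}
The main list is chained in the same way, starting from a variable that holds $u$. For an application of $G$, a new variable holds the current string and we extract its image.

It remains to define $\Out_P$ for chunks. Let $Y_0$ hold the concatenation of $\In_P$ over all chunks $P$, and let
$$Y_{i+1}\ \text{ hold }\ g_1(Y_i)\,g_2(Y_i)\cdots g_k(Y_i),\qquad 0\le i<h .$$
Then $Y_h$ contains the image of $Y_0$ under every sequence of $h$ instructions, so each $\Out_P$ is one extraction from $Y_h$. The size of the system is as claimed. Its indexes are $n^{O(1)}$ because $k^h=n^{O(1)}$.

Finally, we check that there are no loops. Each symbol of $\In_P$ or $\Out_P$ belongs to the start or the end of one execution of $P$. It refers, directly or through $Y_h,\dots,Y_0$, to a symbol that belongs to an earlier moment of the computation. Codings preserve lengths, so no other symbol is needed to locate it. An application of $G$ needs only the current string, all of which is earlier. Every symbol of $Y_i$ depends only on a symbol of $Y_0$.\qed
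\end{proof}

We now develop some routines. Let $\phi$ be a partial map on $[0,H)$. Its {\em variation} is the length of a shortest closed walk in the integer grid that visits $(0,0)$ and all the points $(i,\phi(i))$. A monotone map within $[0,M)$ has variation $O(M)$. By rotating two zones along the walk, a literal of length proportional to the variation sends every $(z,i)$ with $i$ in the domain to $(z',\phi(i))$, and fixes all other symbols.

If $\phi$ is injective, an {\em exchange} for $\phi$ is a routine that swaps every $(0,i)$ with $(1,\phi(i))$ and fixes all other symbols. The same walk gives a literal exchange. Exchanges can be combined in two ways with $O(1)$ calls.
\begin{itemize}
\item For maps with disjoint domains and disjoint ranges, running their exchanges in turn gives an exchange for the union.
\item Suppose that the range of $\phi$ lies in the domain of $\psi$. Conjugating their exchanges by zone swaps gives $P$, which swaps $(0,i)$ with $(2,\phi(i))$, and $Q$, which swaps $(2,i)$ with $(1,\psi(i))$. Then $QPQ$ is an exchange for $\psi\circ\phi$.
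\end{itemize}
Thus three zones suffice, however deeply the calls are nested. By radix sort, a permutation of $[0,r)$ is a product of $\lceil\log r\rceil$ stable partitions, and each of these is a union of two monotone maps. So every permutation has a literal exchange of length $O(r\log 2r)$.

A {\em biordered set} is a finite set with two linear orders. A {\em sorter} for it is an exchange for the map that sends the rank of each element in the first order to its rank in the second.

\begin{lemma}\label{lem:lift}
Let a biordered set be divided into $O(1)$ parts. Suppose that each part has an injection, preserving both orders, into a biordered set for which we have a sorter, and that all these sets have size at most $M\le H$. Then the set has a sorter that makes $O(1)$ calls, to those sorters and to literals of length $O(M)$.
\end{lemma}

\begin{proof}
On each part, the required map is the composition of a monotone injection, the map of a given sorter, and another monotone injection. Take the union over the parts.\qed
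\end{proof}

Let $K\le H$ be a power of two and let $\mathcal P$ be a set of integer points in $[0,K)^2$. A {\em $\theta$-cell} is a square of the aligned grid of side $\theta$. Let $q(\mathcal P)$ be the number of $\theta$-cells that meet $\mathcal P$, summed over $\theta=1,2,4,\dots,K$. This is the size of the quadtree of $\mathcal P$.

\begin{lemma}\label{lem:transpose}
Give each point of $\mathcal P$ one or more numbered copies, at most $K$ in total. Order the copies in row-major and in column-major order, breaking ties by their numbers. This biordered set has a sorter written with $O(\log K)$ calls and literals of total length $O(K+q(\mathcal P))$. It executes $K^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Let $\mathcal X_\theta$ contain $\lceil r/\theta\rceil$ copies of each $\theta$-cell whose points have $r$ copies in total, ordered in the same two ways. Its elements are triples (row, column, number), all counted from 0. The set $\mathcal X_K$ has one element, and $\mathcal X_1$ is the set to be sorted.

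Halving the three entries, rounding down, maps $\mathcal X_\theta$ to $\mathcal X_{2\theta}$. On each of the eight parity classes this map is injective and preserves both orders. We can therefore apply Lemma~\ref{lem:lift} $\log K$ times. The claim follows because $\sum_\theta|\mathcal X_\theta|\le q(\mathcal P)+2K$.\qed
\end{proof}

\section{A hierarchy of skeletons}

Let $T=\cdots w\$w\$\cdots$ be infinite in both directions, where $\$$ is a new symbol. Let $\Gamma$ consist of a smallest attractor of one copy of $w$ and the position of the next $\$$. Every substring of $T$ has an occurrence that contains a position of $\Gamma$. We write $\occ(u)$ for the number of occurrences of $u$ that start in one period of $T$.

\begin{definition}
A {\em skeleton} is a non-empty set of non-empty substrings of $T$, none of which is a substring of another. Their occurrences $[x_i,y_i]$, listed from left to right, are its {\em windows}, and the positions $x_i$ are its {\em boundaries}. The strings $T[x_i:y_{i+1}]$ are its {\em edges}. The {\em block} of such an edge is $T[x_i:x_{i+1}-1]$.
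\end{definition}

Both $x_i$ and $y_i$ increase strictly with $i$. A substring of $T$ is an edge exactly when it contains just two windows, one at each end. Hence every occurrence of an edge joins consecutive windows, and no edge is a proper substring of another. This gives the following property, and its mirror image for prefixes.
\begin{itemize}
\item[$(*)$] Let $u$ be a suffix of an edge that includes the last window of that edge. Then every occurrence of $u$ in $T$ is a suffix of an occurrence of some edge.
\end{itemize}

We change skeletons by two kinds of {\em steps}.

A {\em slide} has a bound $\lambda$, at least the length of every window, and replaces each $y_i$ by $\min(y_{i+1},x_i+\lambda-1)$. The new window at a boundary is found by reading $T$ until a second window ends or $\lambda$ symbols have been read. So every occurrence of its content is also a new window. The new right ends increase strictly, and thus the result is a skeleton.

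A {\em removal} deletes a proper subset $D$ of the skeleton. We require that consecutive windows in $D$ have the same content, and that each $W\in D$ has at most one edge from $W$ to $W$, called its {\em loop} $e_W$. A new edge is then either an old edge or a path of old edges
$$a,\ \underbrace{e_W,\dots,e_W}_{m-1},\ c$$
through $m\ge1$ consecutive occurrences of some $W\in D$. We call these occurrences a {\em run} of {\em type} $(W,m)$.

The first skeleton is the alphabet of $T$. Let $\Lambda_j=32(9/8)^j$, and let $t=O(\log n)$ be the largest integer with $\frac{17}{16}\Lambda_t\le n$. We perform {\em rounds} $j=1,\dots,t$. Round $j$ chooses an integer $\lambda_j\in[\Lambda_j,\frac{17}{16}\Lambda_j]$, and colors each current edge red or blue. Let $e_i=T[x_i:y_{i+1}]$ at the start of the round. There are four steps:
\begin{enumerate}
\item[1--2.] Slide twice with bound $\lambda_j$. Call window $i$ {\em full} if it has become $[x_i,y_{i+2}]$. The content of a window determines whether it is full and, if so, $e_i$ and $e_{i+1}$.
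\item[3.] Remove the full windows with $e_i=e_{i+1}$.
\item[4.] Remove the full windows with $e_i$ red and $e_{i+1}$ blue.
\end{enumerate}
Both removals are legal. In step 3, consecutive removed windows are equal, and their content $W$ determines the distance $\pi<|W|$ between them, hence also the loop. Some window survives, because $T$ has no period $\pi\le n$. After step 3, consecutive surviving windows $i<i'$ have $e_{i+1}=e_{i'}$, so step 4 never removes two consecutive windows.

Let $s_j(p)$ be the number of boundaries within distance $10\Lambda_j$ of position $p$ at the start of round $j$.

\begin{lemma}\label{lem:sparse}
Fix probability distributions $\mathcal D_1,\dots,\mathcal D_t$ on positions. However each $\lambda_j$ is chosen at the start of its round, the colors can be chosen so that the mean of $s_j$ under $\mathcal D_j$ is $O(1)$ for every $j$.
\end{lemma}

\begin{proof}
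At the start of round $j$, windows have length at most $\frac{17}{18}\Lambda_j$. So window $i$ becomes full if $x_{i+2}-x_i\le\Lambda_j/18$. Under a uniformly random coloring it is then removed with probability at least $1/4$. For $l\ge j$, only $O(\Lambda_l/\Lambda_j)$ boundaries within distance $10\Lambda_l$ of a position fail this condition.

Let $\beta_{j,l}$ be the mean number of boundaries, at the start of round $j$, within distance $10\Lambda_l$ of a position drawn from $\mathcal D_l$. Put $\Psi_j=\sum_{l=j}^t(4/5)^{l-j}\beta_{j,l}$. Since $\frac45\cdot\frac98<1$, we have $\Psi_1=O(1)$, and the expected value of $\Psi_{j+1}$ is at most $\frac34\cdot\frac54\Psi_j+O(1)$. Choose in each round a coloring that is no worse than the expectation. Then $\beta_{j,j}\le\Psi_j=O(1)$.\qed
\end{proof}

We take $\mathcal D_j$ to be the average of three distributions. One is uniform on $\Gamma$, and one is uniform on a period of $T$. The third depends only on $T$ and $\Gamma$, and is given in the proof of Lemma~\ref{lem:center} together with the choice of $\lambda_j$. It follows that
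\begin{equation}\label{eq:sparse}
\sum_{p\in\Gamma}s_j(p)=O(\gamma),
\end{equation}
and that round $j$ starts with $O(n/\Lambda_j)$ boundaries per period. In particular, the last skeleton has $O(1)$ boundaries per period.

A {\em token} of an edge $e$ is an occurrence of $e$ together with a position of $\Gamma$ inside it. The {\em weight} $\mu(e)$ is the number of its tokens, and the weight of a set of edges is the sum of their weights. Since $\Gamma$ is an attractor, $\mu(e)\ge1$. During round $j$, at most $1+s_j(p)$ edge occurrences contain $p$. By (\ref{eq:sparse}), we can fix a power of two $K=\Theta(\gamma)$ such that the edges of every skeleton have total weight at most $K/2$.

We also need to bound the lengths of the runs. A run of round $j$, with first boundary $x$ and last boundary $x'$, is {\em near} $p$ if $x-\lambda_j\le p\le x'+2\lambda_j$.

\begin{lemma}\label{lem:runs}
The sum of $\log m$, over all $p\in\Gamma$ and all runs near $p$, is $O(\gamma\log n)$. So is the sum of $\log m$ over all removals and their distinct types $(W,m)$.
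\end{lemma}

\begin{proof}
Only runs with $m\ge2$ matter. They arise in step 3, and their boundaries are spaced $\pi<\lambda_j$ apart. Take such a run near $p$. Let $m_0$ be the number of its boundaries within distance $10\Lambda_j$ of $p$, and let $d$ be the distance from $p$ to its farthest boundary. If $d\le10\Lambda_j$, then $m=m_0$. Otherwise $m\le3d/\pi$ and $m_0\ge\Lambda_j/\pi$, so $\log m\le m_0+\log(3d/\Lambda_j)$. By (\ref{eq:sparse}), the terms $m_0$ add up to $O(\gamma\log n)$.

Now fix $p$, and consider the runs near $p$ with $d>10\Lambda_j$ whose farthest boundary is to the right of $p$. The left side is symmetric. There is at most one such run per round, and it leaves no boundary in $[p+2\lambda_j,p+d]$. The next one, in round $j'>j$, has a boundary in $[p+2\lambda_{j'},p+3\lambda_{j'}]$. Hence $d<3\lambda_{j'}$, and $\log(3d/\Lambda_j)=O(j'-j)$. The last one has $d=O(n)$. These terms therefore add up to $O(\log n)$.

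For the second claim, take the substring covered by a run, extended by $\pi$ symbols on both sides. Every occurrence of it contains a run of the same type. One occurrence contains some $p\in\Gamma$, and its run is near $p$.\qed
\end{proof}

\section{Attractors force small quadtrees}

We describe each step by one or two sparse {\em matrices}. Their {\em entries} are new edges, factored as $f=\alpha W\beta$ around an old window $W$. We call $W$ the {\em center} of $f$, $\alpha W$ its {\em row}, and $W\beta$ its {\em column}.
\begin{itemize}
\item A slide has one matrix, containing all the new edges. The row of $f$ is its first old edge, and its column is its last new window.
\item A removal has two matrices, each containing all the new edges that pass through a run. In the {\em left} matrix the center is the first window of the run, so the row is $a$. In the {\em right} matrix it is the last window of the run, so the column is $c$.
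\end{itemize}
For a fixed center, no row is a suffix of another and no column is a prefix of another. For the columns of a left matrix, this holds because each contains exactly one surviving window, at its end. The rows of a right matrix are symmetric, and all other rows and columns are old edges or new windows.

Sort the rows lexicographically by center, breaking ties colexicographically. Sort the columns lexicographically, which also sorts them by center. The {\em coordinate} of a row is the weight of the entries in all earlier rows, and likewise for a column. Each matrix thus becomes a set $\mathcal P$ of distinct points in $[0,K)^2$. In this section we show that the values $q(\mathcal P)$ add up to $O(\gamma\log n)$. We give the arguments for slides and left matrices. Those for right matrices are the mirror images of those for left matrices.

For $p\in\Gamma$, let $R(p)=T[p+1:y]$, where $[x,y]$ is the first old window with $x>p$. Let $L(p)=T[x:p-1]$, where $[x,y]$ is now the last old window with $y<p$. Define $R'(p)$ and $L'(p)$ in the same way from the new windows.

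To each token of an entry $\alpha W\beta$, with position $p$, we assign a set of entries called its {\em range}, and also a {\em line}, which is its row or its column.
\begin{itemize}
\item[(a)] If $p$ is in $\alpha$ and case (b) does not apply, the range consists of the entries whose row ends with $R(p)$. The line is the column.
\item[(b)] If $p$ is in $\alpha$, the matrix is a left matrix, and $R(p)$ is a suffix of the loop $e_W$, the range consists of all entries with center $W$. The line is the column.
\item[(c)] If $p$ is in $\beta$, let $\beta_0$ be the part of $\beta$ before $p$. The range consists of the entries whose column starts with $W\beta_0$. The line is the row.
\item[(d)] If $p$ is in $W$, the range consists of all entries with center $W$. The line is the column if $\occ(W\beta)\ge\occ(\alpha W)$, and the row otherwise.
\end{itemize}
The {\em spread} of the token is $\sigma=\mu(\text{range})/\mu(\text{range}\cap\text{line})\ge1$.

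\begin{lemma}\label{lem:spread}
Every matrix satisfies $q(\mathcal P)=O(K+\sum\log\sigma)$, where the sum is over its tokens.
\end{lemma}

\begin{proof}
Fix $\theta$, and call a token {\em active} if its range weighs more than $\theta$. The rows and the columns of a given center occupy the same interval of coordinates. So the entries of centers with total weight at most $\theta$ lie within distance $\theta$ of the diagonal, and they meet $O(K/\theta)$ $\theta$-cells.

Let $f=\alpha W\beta$ be any other entry. Let $\alpha'$ be the shortest suffix of $\alpha$ such that the entries whose row ends with $\alpha'W$ weigh at most $\theta$ and, in a left matrix, $\alpha'W$ is not a suffix of $e_W$. Let $\beta'$ be the shortest prefix of $\beta$ such that the entries whose column starts with $W\beta'$ weigh at most $\theta$. If no such suffix or prefix exists, take $\alpha'=\alpha$ or $\beta'=\beta$, respectively.

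Some occurrence of $\alpha'W\beta'$ contains a position $p\in\Gamma$. By $(*)$, the old edge entering this occurrence of $W$ ends with $\alpha'W$, so in a left matrix it is not the loop. The occurrence therefore lies in an occurrence of an entry $f'$ centered at the same place. As no column is a prefix of another, the column of $f'$ starts with $W\beta'$. Hence each coordinate of $f'$ differs from that of $f$ by less than $\theta$. By the minimality of $\alpha'$ and $\beta'$, this token of $f'$ is active. Up to a factor of 9, it is thus enough to count the $\theta$-cells that contain an active token.

Charge one cell to each token with $\sigma>\sqrt\theta$. Over all $\theta$, a token is charged at most $1+2\log\sigma$ times.

Among the other active tokens, consider those whose line is a given column $C$. Their ranges are sets of consecutive rows, and any two are nested or disjoint. The entries of $C$ in a maximal range $B$ meet at most
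$$\mu(B)/\theta+2\ \le\ 3\mu(B)/\theta\ \le\ 3\mu(B\cap C)/\sqrt\theta$$
cells. Summing over $B$ and $C$ gives at most $3K/\sqrt\theta$. Tokens whose line is a row are treated symmetrically. The terms $K/\theta$ and $K/\sqrt\theta$ add up to $O(K)$.\qed
\end{proof}

We first bound the spread of the tokens that lie outside the center. Such a token can have a large spread only if the context of its position becomes much lighter, and contexts regain weight only slowly on average.

\begin{lemma}\label{lem:side}
Over all matrices, the tokens of kinds (a), (b) and (c) have $\sum\log\sigma=O(\gamma\log n)$.
\end{lemma}

\begin{proof}
Fix a step. Let $N(p)$ be the weight of the old edges ending with $R(p)$, and $N'(p)$ the weight of the new edges ending with $R'(p)$. Both lie in $[1,K]$.

For each new edge $f$, fix one occurrence and {\em attach} to $f$ the old edges that end at the old windows inside that occurrence. If $f$ passes through a run of $W$, also attach the loop $e_W$, if there is one. At most four distinct edges are attached to $f$. Let $M(p)$ be the weight of the new edges that have an attached edge ending with $R(p)$. By $(*)$, these include all new edges containing $R(p)$. Since $R(p)$ is a prefix of $R'(p)$, we have $N'(p)\le M(p)$.

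We claim that, for any $r\ge1$, at most $4K/r$ positions $p\in\Gamma$ have $M(p)>rN(p)$. Among the strings $R(p)$ of these positions, let $\mathcal R$ be the set of those that have no other as a proper suffix. Each of these positions provides its own token, of an old edge ending with a member of $\mathcal R$. The values $N$ and $M$ depend only on the string $R(p)$, so the number of positions is at most
$$\sum_{R\in\mathcal R}N(R)\ \le\ \frac1r\sum_{R\in\mathcal R}M(R)\ \le\ \frac{4K}r .$$
The last inequality holds because an old edge ends with at most one member of $\mathcal R$.

Taking $r=1,2,4,\dots$ gives $\sum_p\log(M(p)/N(p))\le8K$. The terms $\log(N(p)/N'(p))$ telescope over the $4t$ steps. Therefore
\begin{equation}\label{eq:tele}
\sum_{\text{steps}}\ \sum_{p\in\Gamma}\log\frac{M(p)}{N'(p)}\ \le\ 32Kt+|\Gamma|\log K\ =\ O(\gamma\log n),
\end{equation}
and every term on the left is non-negative. The same proof gives the mirror image of (\ref{eq:tele}), with $L(p)$ and prefixes.

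In one matrix, a position $p$ has at most one token of kind (a) or (b), on the new edge that joins the last boundary $x\le p$ to the next. Similarly, it has at most one token of kind (c).

In case (a), all entries of the range contain $R(p)$, and $R'(p)=R(p)\beta$. Every new edge ending with $R'(p)$ is in the range and in the column of the token. For a left matrix this uses $(*)$ and the fact that $R(p)$ is not a suffix of the loop. Hence $\sigma\le M(p)/N'(p)$.

In case (c), all entries of the range contain $L(p)$, which is a suffix of $W\beta_0$. Also $L'(p)=\alpha W\beta_0$, and every new edge starting with this string is in the range and in the row of the token. So the mirror image of (\ref{eq:tele}) applies.

In case (b), the range weighs at most $M(p)$, because the loop is attached to all its entries. The column $C$ of the token is determined by $m$ and the last old edge $c$. Let $\mu_c$ be the weight of the entries ending with $c$. Since $R'(p)$ ends with $c$, we have $N'(p)\le\mu_c$. Using $\log x\le x$,
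$$\log\sigma\ \le\ \log\frac{M(p)}{N'(p)}+\log\frac{\mu_c}{\mu(C)}\ \le\ \log\frac{M(p)}{N'(p)}+2\log m+\frac{\mu_c}{m^2\mu(C)} .$$
The first terms are covered by (\ref{eq:tele}). The second terms are covered by Lemma~\ref{lem:runs}, since $p$ is at most $\pi$ positions before the run. The column $C$ has $\mu(C)$ tokens, so the third terms add up to at most $\sum_c\sum_m\mu_c/m^2\le2K$ per matrix.\qed
\end{proof}

For the tokens inside the center, we follow the number of occurrences instead of the weight.

\begin{lemma}\label{lem:center}
The bounds $\lambda_j$ and the third components of the distributions $\mathcal D_j$ can be chosen so that, over all matrices, the tokens of kind (d) have $\sum\log\sigma=O(\gamma\log n)$.
\end{lemma}

\begin{proof}
For such a token let $\rho=\occ(\text{line})/\occ(W)$, so that $\log\sigma\le\log(1/\rho)+\sigma\rho$. The ratios $\occ(\text{line})/\occ(W)$ add up to at most 1 over the rows of $W$, and also over its columns. A line has as many tokens as its weight. Hence the terms $\sigma\rho$ add up to at most $2K$ per matrix.

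Next, $\log(1/\rho)$ is at most one plus the number of powers of two $\vartheta$ with
$$\max(\occ(\alpha W),\occ(W\beta))<\vartheta\le\occ(W).$$
When this holds, we call the token an {\em event} for $(p,\vartheta)$. There are $O(\gamma\log n)$ pairs $(p,\vartheta)$ with $2\le\vartheta\le n$, so it suffices to show that they have $O(1)$ events on average.

Fix $(p,\vartheta)$, and call a string $u$ {\em rare} if $\occ(u)<\vartheta$. Let $I$ be a shortest interval that contains $p$ and has rare content. Then $|I|\le n+1$, because a string containing $\$$ is rare. Let $j_0\le t$ be the first round with $8\Lambda_{j_0}\ge|I|$.

Consider an event in a round $j<j_0$. Both $\alpha W$ and $W\beta$ are rare and cover $p$, so they have length at least $|I|>7\lambda_j$. In a slide $|W\beta|\le\lambda_j$, so the step is a removal. The new edge joins a boundary at or before $p+\lambda_j-|I|$ to a boundary after $p$. Consequently no window contains $p$ again before round $j_0$. There are thus at most two such early events, one for each matrix of that removal.

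Now consider an event in a round $j\ge j_0$, with center $[x,y]$. This window contains $p$ and is not rare, so it does not contain $I$. Hence $x\in I$ or $y\in I$. After the step, any window starting at $x$ contains $W\beta$, and any window ending at $y$ contains $\alpha W$. Such windows are rare. So each position is the left end of at most two events for $(p,\vartheta)$, and the right end of at most two. It remains to count the positions of $I$ that are ends of windows from round $j_0$ on.

At the start of round $j_0$ there are at most $2s_{j_0}(p)$ of them. No left end is ever created. A right end created in round $j$ has the form $x+\lambda_j-1$ for a boundary $x$, and it can be in $I$ only if $x$ is counted by $s_j(p)$. There are at least $\Lambda_j/32$ choices for $\lambda_j$. For a uniformly random choice, the expected number of positions $x+\lambda_j-1$ in $I$ is therefore at most
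$$32\,s_j(p)\,|I|/\Lambda_j\ \le\ 256\,(8/9)^{j-j_0}s_j(p).$$

Let $v_j(p)$ be the sum of $(8/9)^{j-j_0}$ over the values $\vartheta$ for which $(p,\vartheta)$ has $j_0\le j$. It does not depend on the skeletons, and $\sum_jv_j(p)\le9\log n$. At the start of round $j$, choose $\lambda_j$ so that the above count, summed over all pairs with $j_0\le j$, is at most its expectation. The total number of events is then
$$O\Big(\gamma\log n+\sum_j\sum_{p\in\Gamma}v_j(p)s_j(p)\Big).$$
Take the third component of $\mathcal D_j$ proportional to $v_j$, or arbitrary if $v_j=0$. Lemma~\ref{lem:sparse} gives $\sum_pv_j(p)s_j(p)=O(\sum_pv_j(p))$, so the total is $O(\gamma\log n)$.\qed
\end{proof}

There are $O(\log n)$ matrices, so the last three lemmas give the bound we wanted.

\begin{corollary}\label{cor:quad}
The values $q(\mathcal P)$ of all the matrices add up to $O(\gamma\log n)$.
\end{corollary}

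\section{Bounding $\nu$ in terms of $\gamma$}

We order the edges of a skeleton in two ways. The {\em out-order} is lexicographic. The {\em in-order} compares their last windows lexicographically, and breaks ties colexicographically. We want to convert from one to the other with only $O(1)$ calls to the routine for the previous skeleton, since the numbers of calls multiply over the steps.

The obstacle is that one old edge may extend to many new edges. To make room for them, we give each edge $e$ a number $\kappa(e)$ of copies, defined backwards. In the last skeleton $\kappa=1$. In an earlier one, let $S(e)$ be the sum of $\kappa(f)$ over the edges $f$ of the next skeleton whose first old edge is $e$ or, in a removal, whose last old edge is $e$. Put $\kappa(e)=1+\lfloor S(e)/4\rfloor$. Then $S(e)\le4\kappa(e)$. A skeleton has at most $K/2$ edges, so by induction it has at most $K$ copies. In all the orders below, copies of the same edge are compared by their numbers.

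\begin{lemma}\label{lem:sorters}
There are sorters from the out-order to the in-order, for the copies of the edges of all the skeletons, with total cost $O(\gamma+\log n\log K)$. Each executes $n^{O(1)}$ operations.
\end{lemma}

\begin{proof}
For the first skeleton use a literal of length $O(K\log K)$. Assume now that we have the sorter for the old edges of a step.

Suppose that two orders on some new copies first compare their first old edges, in out-order and in in-order respectively, and then break ties in the same way. Number from 0 the at most $4\kappa(e)$ copies with first old edge $e$, and send number $r$ to copy $\lfloor r/4\rfloor$ of $e$. On each residue class of $r$ modulo 4, this is an injection that preserves both orders. So Lemma~\ref{lem:lift} gives a sorter between the two orders. In a removal, the same works with last old edges. We call this {\em lifting}.

In a slide, lifting takes the out-order of the new edges to the row-major order of the matrix. Lemma~\ref{lem:transpose} takes that to the column-major order, which is the new in-order.

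In a removal, the edges that do not change are handled by lifting. Divide the paths $a,e_W,\dots,e_W,c$ into four {\em classes}, according to whether $c$ precedes $e_W$ lexicographically and whether $a$ precedes $e_W$ colexicographically. If $W$ has no loop, put its paths in any one class. By Lemma~\ref{lem:lift}, it suffices to build a sorter for each class.

We denote an order by the list of keys it compares. Here $W$ and $c$ are compared lexicographically and $a$ colexicographically. Let $\epsilon=1$ if $c$ precedes $e_W$ in the class, and $\epsilon=-1$ otherwise. Define $\epsilon'$ likewise from $a$. We pass through five stages.
\begin{enumerate}
\item Lifting takes the out-order to $(W,a,\epsilon m,c)$, the row-major order of the left matrix.
\item Lemma~\ref{lem:transpose} takes this to its column-major order, $(W,\epsilon m,c,a)$.
\item If $\epsilon\ne\epsilon'$, we reverse the order of the groups with equal $m$ within each $W$. This map has variation $O(K)$. The order is now $(W,\epsilon'm,c,a)$.
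\item In the right matrix, the rows of the class are sorted by $(W,\epsilon'm,a)$. Move each entry of the class to the first row used by the class with the same $(W,m)$. Merge the entries that now coincide, numbering their copies in order of $a$. The entries in one row of $\theta$-cells either stay in it or move to one common row outside it, so $q$ at most doubles. Lemma~\ref{lem:transpose} now takes $(W,\epsilon'm,c,a)$ to $(W,c,\epsilon'm,a)$.
\item This order compares $c$ in out-order and breaks ties colexicographically. Lifting takes it to the new in-order.
\end{enumerate}

Each step adds $O(\log K)$ calls. By Corollary~\ref{cor:quad}, the literals of all the steps have total length $O(\gamma\log n)$. Each sorter executes the previous one $O(1)$ times, plus $K^{O(1)}$ further operations, and there are $O(\log n)$ steps.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Every string of length $n\ge2$ is generated by a NU-system of size $O(\gamma+\sqrt\gamma\log n)$ with indexes $n^{O(1)}$. In particular, $\nu=O(\gamma)$ whenever $\gamma=\Omega(\log^2 n)$.
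\end{theorem}

\begin{proof}
Fix a boundary of the last skeleton. For each skeleton, consider the sequence of edges that leads from this boundary to its copy one period later, with each edge written as its rank in out-order. This string has length $O(1)$ for the last skeleton. For the first skeleton, a coding turns it into a rotation of $w\$$, from which at most two extractions give $w$. We write a program that undoes the steps from the last to the first.

Call a type $(W,m)$ {\em long} if $\log m>\sqrt\gamma$. By Lemma~\ref{lem:runs}, there are $O(\sqrt\gamma\log n)$ long types in all. We reserve a zone with one symbol for each long type in each class, and let $G$ raise that symbol to the power $m-1$. On another zone, $G$ acts as $(z,i)\mapsto(z',i)(z'',i)$, and it fixes everything else. A zone size $H=O(\gamma+\sqrt\gamma\log n)$ suffices. Symbols that are not being processed wait in separate zones, where our routines leave them unchanged.

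To undo a slide, replace each edge by its first old edge. This is a monotone map.

To undo a removal, renumber the unchanged edges by a monotone map, and treat the four classes in turn. Use $G$ to turn each edge of the class into three symbols in separate zones, omitting the middle one if $m=1$. Then proceed as follows, representing an edge by its first copy when we use the stages of Lemma~\ref{lem:sorters}.
\begin{itemize}
\item Map the first symbol monotonically to $a$.
\item Send the last symbol through stages 1--4, and then map it monotonically to $c$.
\item Send the middle symbol through stages 1--2, and then map it monotonically to the rank of $(W,\epsilon m)$ among the types of the class with $m\ge2$. Raise it to the power $m-1$, and map it monotonically to $e_W$.
\end{itemize}

It remains to compute the powers. A long type is moved to its reserved symbol, expanded by $G$, and moved back, with $O(H)$ instructions for the whole class.

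For the other types, let $B_i$ be the set of those with $m-1\ge2^i$. By stably partitioning $B_0,B_1,\dots$ in turn, renumber them so that each $B_i$ is an initial segment. Initially their symbols are {\em pending}. In phase $i=0,1,\dots$, a pending symbol has a type in $B_i$ and stands for $r=\lfloor(m-1)/2^i\rfloor\ge1$ copies. It produces one finished symbol if $r$ is odd, and also two pending symbols if $r\ge2$. A phase takes $O(|B_i|)$ instructions and $O(1)$ applications of $G$. After at most $1+\sqrt\gamma$ phases all symbols are finished, and we undo the renumbering. By Lemma~\ref{lem:runs}, the sizes $|B_i|$ add up to $O(\gamma\log n)$ over the whole program.

The main list thus has $O(\sqrt\gamma\log n)$ items and uses literals of total length $O(H\log n)$. Since $\log K=O(\sqrt\gamma)$, Lemma~\ref{lem:sorters} shows that the whole program has cost $O(\gamma+\sqrt\gamma\log n)$. Lemma~\ref{lem:run} completes the proof.\qed
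\end{proof}

The term $\gamma$ is necessary. A string $a_1a_2\cdots a_{r-1}a_r^{n-r+1}$ with $r$ distinct symbols has $\gamma=r$, and any NU-system for it has at least $r$ variables.

\section{Small attractors and small indexes}\label{sec:small}

Theorem~\ref{thm:main} does not improve on $O(\gamma\log(n/\gamma))$ when $\gamma$ is constant. In that case the program is so short that its own repetitions can be exploited.

\begin{lemma}\label{lem:tiny}
It holds that $\nu=O(\gamma^2\log n/\log\log n)$.
\end{lemma}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, declare no type long, so that $H=K$ suffices. Replace every call to a sorter in the main list by a literal of length $O(K\log K)$. We obtain a plain sequence of $O(\gamma^2\log n)$ operations from the set $\{g_1,\dots,g_k,G\}$. Pad it and cut it into pieces of length $h=\Theta(\log\log n)$, chosen so that there are at most $\sqrt{\log n}$ possible pieces.

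Use the rules for $A$ from Lemma~\ref{lem:run}, and create $h+1$ variables for each distinct piece. The first holds the concatenation, in order of time, of the strings to which the piece is applied. Each of the others holds the image of the preceding variable under the next operation of the piece. Every application of a piece needs one extraction, from the last variable of the piece applied before it or from the initial string.

To locate a symbol in an image under $G$, we only need the argument up to the symbol that produces it. That prefix belongs to the same application and to earlier ones, so there are no loops. The size is $O(K+h\sqrt{\log n}+\gamma^2\log n/h)$.\qed
\end{proof}

\begin{theorem}\label{thm:little}
With indexes $n^{O(1)}$, every string family with $\gamma=o(n)$ satisfies $\nu=o(\gamma\log(n/\gamma))$.
\end{theorem}

\begin{proof}
For the strings with $\gamma\le\sqrt{\log\log n}$, use Lemma~\ref{lem:tiny}. For the others, Theorem~\ref{thm:main} gives
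$$\frac{\nu}{\gamma\log(n/\gamma)}=O\left(\frac1{\log(n/\gamma)}+\frac{\log n}{\sqrt\gamma\,\log(n/\gamma)}\right).$$
The first term tends to zero. The second is $O(1/\sqrt\gamma)$ if $\gamma\le\sqrt n$, and $O(n^{-1/4}\log n)$ otherwise.\qed
\end{proof}

The auxiliary strings in our systems can be polynomially longer than $w$. We now avoid this when $\gamma$ is not too close to $n$.

\begin{theorem}\label{thm:strict}
Fix $0<\varepsilon<1$. Every string of length $n\ge2$ with $\gamma\le n^{1-\varepsilon}$ is generated by a NU-system of size $O(\gamma+\sqrt\gamma\log n)$ whose indexes are all at most $n$. The hidden constant depends on $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/12$. We modify the construction of Theorem~\ref{thm:main} in three ways.

First, we limit the number of executions. The sorters of Lemma~\ref{lem:sorters} form a chain in which each is built from the previous one, and so do the sorters within each use of Lemma~\ref{lem:transpose}. The sets sorted in all these chains have total size $O(\gamma\log n)$. Let $\Delta=\lfloor\eta'\log n\rfloor$ for a small constant $\eta'>0$. In each chain, replace every $\Delta$-th sorter by a literal, with the offset that minimizes the total size of the replaced sets. A literal for $r$ elements has cost $O(r)$, so the cost grows by $O(\gamma)$.

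Calls are now nested to depth $O(\Delta)$, and each routine makes $O(1)$ calls. The main list has $O(\log^2 n)$ items, because no removal needs more than $O(\log n)$ phases. For small enough $\eta'$, no routine is executed more than $n^\eta$ times.

Second, in Lemma~\ref{lem:run} we use chunks of length $h=\Theta(\log n)$ with $k^h\le n^\eta$, and separate variables $Y_0,\dots,Y_h$ for each group of $h$ chunks. This changes the size by a constant factor. If the output of a program has length at most $n^{1-3\eta}$, each variable now holds at most $h\,n^{1-\eta}\le n$ symbols.

Third, we split the program into two parts with short outputs. Let $J$ be the first round with $\Lambda_J\ge n^{4\eta}$, and let $\mathcal S$ be the skeleton at its start. It has $O(n^{1-4\eta})$ boundaries per period. One copy of the system runs the program until it has produced the sequence $u$ of edges of $\mathcal S$. A second copy runs the rest of the program on the list of the $O(\gamma)$ distinct edges of $\mathcal S$, in order to produce their blocks.

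These blocks may still be too long. Call a type $(W,m)$ of a round before $J$ {\em huge} if $(m-1)\pi>n^{5\eta}$, where $\pi=O(n^{4\eta})$ is the length of the block of $e_W$. A huge type has $\log m=\Omega(\log n)$, so there are $O(\gamma)$ of them by Lemma~\ref{lem:runs}. For a huge type, the second copy emits $e_W$ only once, followed by a {\em marker} private to the type, which stays in a separate zone.

In one round, a block absorbs at most two runs of step 3 and one more block of length at most $\lambda_J$. With the markers, each round therefore adds $O(n^{5\eta})$ symbols to a block. The output has length $O(\gamma n^{5\eta}\log n)\le n^{1-3\eta}$. Let the final coding send each marker to its own new variable, fixed by $\tau$, and let $X$ hold the result.

The block of $e_W$ is too short to contain a marker, and it appears in $X$ just before the marker of $(W,m)$. Give this marker a rule that extracts that block from $X$ and extends it to $m-2$ copies by a self-overlapping extraction. Level 2 of $X$ is then the concatenation of the blocks of the distinct edges of $\mathcal S$. Its length is at most $n+1$.

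Finally, give each edge of $\mathcal S$ a variable whose rule extracts its block from that level, and code $u$ into these variables. One more level yields a rotation of $w\$$, and we extract $w$ from it. Wherever position $n+1$ of a level is needed, we write that symbol explicitly.\qed
\end{proof}

\section{Conclusions and open questions}

Macro-schemes and L-systems can each exceed $\gamma$ by a nearly logarithmic factor. We have shown that their combination is within a constant factor of $\gamma$, or below it, as soon as $\gamma=\Omega(\log^2 n)$. Copying lets a NU-system call its morphisms as subroutines, and lets one index select among polynomially many of their compositions.

Two cases of the question remain. We do not know whether $\nu=O(\gamma)$ when $\gamma=o(\log^2 n)$. We expect a negative answer for constant $\gamma$, where our bound is $O(\log n/\log\log n)$. Paperfolding words with arbitrary folding instructions are natural candidates for a lower bound. We also do not know whether Theorem~\ref{thm:strict} extends to $\gamma=n^{1-o(1)}$.

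Our construction starts from an attractor, and it makes no attempt at fast decompression or direct access. It would be interesting to obtain systems of the same size without knowing an attractor, and to decompress them in nearly linear time.

\end{document}
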